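# Unifying Fast Convergence and No-regret When Agents Know Different Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Peng asked for a no-regret learner that converges in self-play when each agent knows its own portion of *some* Nash equilibrium. Beyond 2×2 games, their theorem covers only games with a unique, completely mixed equilibrium, and it gives no rate. We present a polynomial-time algorithm, Reconcile, that observes only actions. It guarantees (a) convergence to best response against eventually stationary opponents, (b) $\tilde O(\sqrt T)$ regret against arbitrary opponents, and (c) convergence of policies to a single equilibrium in self-play, at a polynomial rate. Property (c) holds in every two-agent game, whichever equilibria the portions come from. It holds in every $n$-agent game if all portions but one fit together. For two agents with $m$ actions, the expected number of rounds that are not $\epsilon$-equilibria is $\tilde O(m/\epsilon^3)$. The dependence on $m$ is optimal up to logarithms, even among algorithms with no regret guarantee. The tolerance of one misfit is also optimal: with two, the problem is PPAD-hard for every $n\ge3$.

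## 1 Introduction

A learner in a repeated game does not know what kind of opponents it faces. It should exploit those that become stationary, reach an equilibrium with copies of itself, and have little regret against all others. Banerjee and Peng [1] designed $RV_{\sigma(t)}$ to meet these three demands. Each agent in their model knows its own payoffs and its own portion of an equilibrium, and different agents may hold portions of different equilibria.

They identify this disagreement as the main difficulty in games larger than 2×2. Their convergence theorem [1, Theorem 10] avoids it by assuming a unique, completely mixed equilibrium. The theorem is stated in continuous time. Agents must observe each other's mixed policies and know the smallest equilibrium payoff of any agent.

We determine how much disagreement can be overcome efficiently. Consider $n$ agents with at most $m$ actions each. Our algorithm runs in discrete time, uses polynomial computation per round, and has the following properties.

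- **(a)** It converges to best response against eventually stationary opponents (Theorem 2).
- **(b)** Its regret is $O(\sqrt{T\log(nmT)})$ at every time $T$, against any opponents (Theorem 3).
- **(c)** Suppose that all portions but at most one belong to a common equilibrium, which is automatic for two agents. In self-play the policies converge almost surely to one equilibrium. The incentive to deviate at time $t$ is $\tilde O(n^2m^2/\sqrt t)$, and $\tilde O(m/\sqrt t)$ for two agents. Two agents spend an expected $O(m\log^3m/\epsilon^3)$ rounds, over all time, outside the set of $\epsilon$-equilibria (Theorem 9).

The game may be degenerate and may have a continuum of equilibria. Property (c) is tight in two respects. Every algorithm for two agents needs $\Omega(m/\log m)$ rounds outside approximate equilibrium (Theorem 11). For $n\geq3$, allowing two misfit portions makes the problem PPAD-hard (Theorem 12).

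The main obstacle is that agents must exchange information through their actions, and an action chosen as a signal can cost constant regret. With a regret budget of $\sqrt T$, sending $C$ bits in this way takes about $C^2$ rounds. We show that two agents can avoid this quadratic loss. A learner that randomizes can send bits through the *order* of its samples, at no expected cost. If it stops randomizing for long, play is already near an equilibrium. This argument applies to general protocols for finding equilibria (Theorem 8). In particular, it gives a no-regret learner that uses no portions and essentially matches the known $m^{2-o(1)}$ lower bound for that setting (Corollary 10).

Sections 2 and 3 give definitions and earlier work. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Multiagent Reinforcement Learning

**Definition 1** *A matrix game has $n\ge2$ agents, action sets $A_i=\{1,\dots,|A_i|\}$ with $|A_i|\ge2$, and payoffs $R_i:\prod_jA_j\to[0,1]$. We put $m=\max_i|A_i|$.*

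Bounded payoffs can always be rescaled to $[0,1]$. A policy of agent $i$ is a distribution $\pi_i\in\Delta(A_i)$, and $V_i(\pi)$ is its expected payoff under the profile $\pi$. We identify actions with pure policies.

In round $t$, agent $i$ selects a policy $\pi_i^t$ using its input, the past actions and its private coins. The actions $a_i^t\sim\pi_i^t$ are then drawn independently.

**Definition 2** *The gap of a profile is*
$$\operatorname{gap}(\pi)=\max_i\max_{a\in A_i}\,[V_i(a,\pi_{-i})-V_i(\pi)].$$
*The profile is an $\epsilon$-equilibrium if its gap is at most $\epsilon$, and an equilibrium if its gap is $0$. For $0<\epsilon\le1$, let $N_\epsilon$ be the number of rounds $t\ge1$ with $\operatorname{gap}(\pi^t)>\epsilon$.*

Changing one policy at a time gives
$$|V_i(\pi)-V_i(\pi')|\le\tfrac12\sum_j\|\pi_j-\pi_j'\|_1,\qquad|\operatorname{gap}(\pi)-\operatorname{gap}(\pi')|\le\sum_j\|\pi_j-\pi'_j\|_1.\tag{1}$$

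**Definition 3** *The regret of agent $i$ is*
$$Rg_i^T=\max_{a\in A_i}\sum_{t\le T}[R_i(a,a^t_{-i})-V_i(\pi_i^t,a_{-i}^t)].$$

We use the Azuma–Hoeffding inequality in the following form. If each of $k$ martingale differences lies, conditionally on the past, in an interval of length $c$, then their sum is at least $x>0$ with probability at most $\exp(-2x^2/(kc^2))$. It implies that regret measured against the opponents' policies, as in [1], is at most $Rg_i^T+O(\sqrt{T\log(m/\delta)})$ with probability $1-\delta$. All constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors.

## 3 Related Work

One family of algorithms starts from knowledge of an equilibrium. ReDVaLeR [2] and AWESOME [3] converge in games of any size, but the agents must agree on the equilibrium. WoLF-IGA [4] needs no agreement but is confined to 2×2 games. Cheng, Sun and Feng [5] recently combined $O(\sqrt T)$ regret with almost sure convergence in known competitive 2×2 games, using only action counts. Their agents signal through vanishing biases, as ours do in one part of the algorithm.

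A second family uses no such knowledge. Regret testing [6, 7] finds equilibria of general-sum games by random search, without a bound polynomial in the number of actions. Fast convergence of policies is known for zero-sum games, even when payoffs are unknown [8]. In general games, self-play regret can be kept constant [9], but this yields only coarse correlated equilibria. Two barriers stand in the way of fast convergence to Nash equilibrium. Finding an approximate equilibrium is PPAD-hard at inverse-polynomial accuracy [10], and it needs $m^{2-o(1)}$ bits of communication at constant accuracy [11].

Conitzer and Sandholm [12] and Hart and Mansour [13] observed that communication complexity determines learning time, up to logarithms, when agents may play arbitrarily. Their simulation does not control regret. To our knowledge, Theorem 8 is the first such simulation with nearly linear overhead and $\tilde O(\sqrt T)$ regret at all times. We also know of no earlier complexity bounds for portions of different equilibria.

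Several of our tools are borrowed. Daskalakis, Deckelbaum and Kim [14] embed a protocol in the play of a zero-sum game and revert to a no-regret rule when a test fails. Our order code is von Neumann's unbiasing trick [15] run in reverse. Update (4) below combines Prod with multiple learning rates [16, 17] and fixed share [18]. It is standard that the equilibrium conditions are linear in any one agent's policy. A different dichotomy for bimatrix games, between approximate equilibrium and negative regret, appears in [19].

## 4 Our Approach: Reconciling Portions Through Play

We assume that

1. each agent knows its own payoff table $R_i$;
2. the agents start together, use the same numbering of agents and actions, and observe the actions played;
3. each agent $i$ privately holds a policy $\rho_i$, called its *hint*.

The common numbering is not assumed in [1]. On the other hand, our agents observe no policies and know nothing about the others' payoffs.

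**Definition 4** *The hints are nearly consistent if there is an equilibrium $\pi^*$ with $\rho_i=\pi_i^*$ for all agents but at most one.*

The exceptional hint is arbitrary, and nobody is told whose it is. Portions of arbitrary equilibria are nearly consistent when $n=2$. They are also nearly consistent for any $n$ when the equilibrium is unique.

**Definition 5** *A protocol of size $C$, for an integer $C\ge nm$, consists of a deterministic procedure $\Pi_b$ for each integer $b\ge\log_2(nm)$. In $\Pi_b$ exactly $Cb$ bits are announced. The order of speakers is fixed, and every agent speaks. Each bit is a function of its speaker's input and the earlier bits. Each agent then outputs a policy as a function of its input and the transcript. The protocol is correct on an instance if, for every $b$, the outputs of $\Pi_b$ form a $2^{-b}$-equilibrium.*

These functions are defined on all transcripts, with default values on malformed ones. Reconcile can use any protocol. Unless stated otherwise, it uses the one in Lemma 4.

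**Schedule.** Put
$$T_b=2^b,\qquad\theta_b=\frac{66\,Cb^2}{\sqrt{T_b}},\qquad\ell_b=\left\lceil\frac{32b}{\theta_b^2}\right\rceil,\qquad W_b=2Cb\,\ell_b.$$
Let $b_0$ be the least positive integer with $\theta_{b_0}\le1$. Then $b_0>30$, $b_0=O(\log C)$ and $\theta_{b_0}>1/\sqrt2$. For $b\ge b_0$,
$$\theta_{b+1}\le0.8\,\theta_b,\qquad W_b\le\frac{66\,Cb^2}{\theta_b^2}=\frac{\sqrt{T_b}}{\theta_b}\le\frac{T_b}2.\tag{2}$$

Play is divided into epochs $b=b_0,b_0+1,\dots$ of $T_b$ rounds each. The last $W_b$ rounds of an epoch are its *broadcast*. Rounds are grouped into consecutive *pairs*. Let $u_i^s(a)$ be the average of $R_i(a,a^t_{-i})$ over the two rounds of pair $s$.

In each pair an agent is in one of three modes, which determines its *intended policy* $\beta_i^t$. It plays $\pi_i^t=\beta_i^t$ except when it speaks in a broadcast.

**Fallback mode.** This is Hedge, a discrete form of the replicator dynamics. In its $k$th Fallback pair since the start of play, the agent intends in both rounds the policy proportional to $\exp\big(\sqrt{8\ln|A_i|/k}\;U(a)\big)$. Here $U$ is the sum of $u_i^s$ over its earlier Fallback pairs.

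**Plan mode.** The agent intends a fixed policy, its *plan*. It starts an epoch $b>b_0$ in Plan mode if the preceding broadcast gave it a plan. Otherwise it starts in Fallback mode.

**Opening mode.** If $n\ge3$, the first epoch is played in Fallback mode. If $n=2$, it starts in Opening mode. In this mode the agent keeps a weight $w(a,\eta)$ for each $a\in A_i$ and $\eta\in\{2^{-1},\dots,2^{-b_0}\}$. Initially the weights are equal and sum to $1$. In pair $s$ it computes
$$p_i^s(a)=\frac{\sum_\eta\eta\,w^s(a,\eta)}{\sum_{a',\eta}\eta\,w^s(a',\eta)}.\tag{3}$$
After the pair it sets $r_i^s(a)=u_i^s(a)-\langle p_i^s,u_i^s\rangle$ and
$$w^{s+1}(a,\eta)=w^s(a,\eta)\,(1+\eta\,r_i^s(a))+T_{b_0}^{-4}.\tag{4}$$

Meanwhile the two agents run $\Pi_{b_0}$. The speaker of the next bit draws two actions independently from its $p_i^s$ and plays them as pure policies in the two rounds. It plays the smaller first to send $0$, and the larger first to send $1$. If the two actions coincide, nothing is sent and it tries again in the next pair. The listener plays its own policy (3) in both rounds.

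When $\Pi_{b_0}$ ends, each agent enters Plan mode with its output as the plan. If the broadcast begins before that, it enters Fallback mode.

**Guard.** Let $d_i^t(a)=R_i(a,a_{-i}^t)-V_i(\beta_i^t,a_{-i}^t)$. After each pair, with $\tau$ rounds of epoch $b$ elapsed, the agent tests whether
$$\max_a\sum_{t\text{ among these }\tau\text{ rounds}}d_i^t(a)>21\sqrt{b\tau}.\tag{5}$$
If so, the guard *fires*, and the agent uses Fallback mode for the rest of the epoch.

**Broadcast.** Whatever their modes, the agents run $\Pi_{b+1}$ during the broadcast of epoch $b$. Each bit has a *slot* of $\ell_b$ pairs. Let $e_a$ denote the pure policy $a$. To send $0$, the speaker $j$ plays
$$(1-\theta_b)\beta_j^t+\theta_be_1\quad\text{and then}\quad(1-\theta_b)\beta_j^t+\theta_be_2$$
in each pair of the slot. To send $1$, it reverses the order.

Let $D$ be the number of first rounds of these pairs in which $j$ plays action $1$, minus the number of second rounds in which it does. The other agents read $0$ if $D\ge\theta_b\ell_b/2$, read $1$ if $D\le-\theta_b\ell_b/2$, and otherwise read a *blank*. A blank is treated as $0$ for the purpose of continuing the protocol. An agent that reads no blank takes its output as its plan for the next epoch. Otherwise it has no plan.

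## 5 Analysis of Reconcile

We first bound the noise in the broadcast. For a slot with scheduled speaker $j$, let $\bar D$ be the sum, over its pairs $(t,t+1)$, of $\pi_j^t(1)-\pi_j^{t+1}(1)$.

**Lemma 1** *Whatever algorithms the agents use, with probability at least $1-T_b^{-4}$ every slot of epoch $b$ satisfies $|D-\bar D|<\theta_b\ell_b/2$.*

**Proof:** The difference $D-\bar D$ is a sum of $2\ell_b$ martingale differences, each with range of length $1$. One slot therefore fails with probability at most $2\exp(-\theta_b^2\ell_b/4)\le2e^{-8b}$. There are $Cb\le T_b/2$ slots. □

### 5.1 Convergence against eventually stationary opponents

**Theorem 2** *Let agent $i$ use Reconcile. Almost surely, if the opponents' policies equal a fixed $\pi_{-i}$ from some round on, then $V_i(\pi_i^t,\pi_{-i})\to\max_aV_i(a,\pi_{-i})$.*

**Proof:** By Borel–Cantelli, the conclusion of Lemma 1 holds in all but finitely many epochs. A stationary speaker has $\bar D=0$. Hence agent $i$ reads a blank in every sufficiently late epoch, and it eventually stays in Fallback mode.

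By the strong law for bounded martingale differences, $U(a)/k\to V_i(a,\pi_{-i})$. Each action that is not a best response therefore has intended probability at most $e^{-c\sqrt k}$, for some $c>0$ and all large $k$. Finally, $\|\pi_i^t-\beta_i^t\|_1\le2\theta_b\to0$. □

### 5.2 No-regret property

**Theorem 3** *For every hint, every realization of play and every $T$, an agent using Reconcile with a protocol of size $C$ has $Rg_i^T=O(\sqrt{T\log(CT)})$.*

**Proof:** At a cost of $1$ we may take $T$ even. Fix an action $a$, and let $\tau_b$ be the number of rounds of epoch $b$ played by time $T$. The regret against $a$ has three parts.

*Fallback pairs.* With our learning rates and payoffs in $[0,1]$, Hedge has regret at most $\sqrt{2k\ln m}+\sqrt{(\ln m)/8}$ after $k$ steps [20, Theorem 2.3]. These pairs thus contribute $O(\sqrt{T\log m})$ to $\sum_td_i^t(a)$.

*Other pairs.* These form an initial segment of each epoch, and the guard did not fire before the last of them. In epoch $b$ they contribute at most $21\sqrt{b\tau_b}+2$.

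*Speaking.* Playing $\pi_i^t$ in place of $\beta_i^t$ costs at most $\theta_bW_b\le\sqrt{T_b}$ in epoch $b$. It costs nothing unless $\tau_b>T_b/2$, so the cost is at most $\sqrt{2\tau_b}$.

Epoch lengths double, so $\sum_b\sqrt{\tau_b}\le5\sqrt T$. Every epoch reached has $b\le\max\{b_0,1+\log_2T\}$. Adding the three parts proves the bound. □

### 5.3 Convergence in self-play

**Repairing the hints.** We begin with the protocol.

**Lemma 4** *There is a protocol of size $O(n^2m^2)$, and of size $O(m)$ when $n=2$, that is correct whenever the hints are nearly consistent. In that case its outputs converge to an equilibrium as $b\to\infty$, and the limit is $\rho$ if $\rho$ is an equilibrium. Each agent's computation is polynomial in $b$ and the size of its payoff table.*

**Proof:** For an agent $j$ and $y\in\Delta(A_j)$, put $\Gamma_j(y)=\operatorname{gap}(y,\rho_{-j})$. This is the maximum of the linear forms
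$$\sum_cy(c)\Big[\max_aV_j(a,\rho_{-j})-V_j(c,\rho_{-j})\Big]$$
and
$$\sum_cy(c)\big[V_i(a,c,\rho_{-ij})-V_i(\rho_i,c,\rho_{-ij})\big]\qquad(i\ne j,\ a\in A_i),$$
where $c$ ranges over $A_j$. We say that agent $j$ owns the first form and that agent $i$ owns the forms involving $V_i$. Near consistency means that some set $S_j=\{y:\Gamma_j(y)=0\}$ is nonempty.

Let $\delta=2^{-b-2}$. Each agent first announces a rounded hint $\hat\rho_i$ with $\|\hat\rho_i-\rho_i\|_1\le\delta/n$. Then the following is done for each $j$, with agent $j+1$ (mod $n$) as the *solver*.

1. Each agent computes the coefficients of its forms at $\hat\rho$, to within $\delta$. All agents except the solver announce them. Let $\hat\Gamma_j$ be the maximum of all the rounded forms.
2. The solver announces whether $\hat S_j=\{y\in\Delta(A_j):\hat\Gamma_j(y)\le2\delta\}$ is nonempty. If so, it finds the Euclidean projection $y_j$ of $\hat\rho_j$ onto $\hat S_j$, and announces a policy $\hat y_j$ with $\|\hat y_j-y_j\|_1\le\delta$.

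The output is $(\hat y_j,\hat\rho_{-j})$ for the least $j$ with $\hat S_j\ne\emptyset$.

*Cost.* Each number takes $O(b)$ bits, and $O(n^2m^2)$ numbers are announced. When $n=2$, only agent $j$ speaks in item 1, and it owns a single form. Then $O(m)$ numbers suffice. Messages are padded to fixed lengths. The projection is a convex quadratic program with rational data, which is solvable in polynomial time [21].

*Correctness.* By (1), $|\hat\Gamma_j-\Gamma_j|\le2\delta$. Hence
$$S_j\subseteq\hat S_j\subseteq\{y:\Gamma_j(y)\le4\delta\},\tag{6}$$
and some $\hat S_j$ is nonempty. For the chosen $j$, we have $\operatorname{gap}(y_j,\hat\rho_{-j})\le\hat\Gamma_j(y_j)+\delta\le3\delta$. By (1), the output has gap at most $4\delta=2^{-b}$.

*Convergence.* If $S_j$ is empty, then $\Gamma_j$ has a positive minimum, so $\hat S_j$ is empty for large $b$. Thus the chosen $j$ is eventually the least one with $S_j\ne\emptyset$. By (6), every limit point of $y_j$ lies in $S_j$ and is at least as close to $\rho_j$ as any point of $S_j$. Since $S_j$ is compact and convex, there is exactly one such point. If $\rho$ is an equilibrium, this point is $\rho_j$. □

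**The opening learner.** We need three properties of the update (4).

**Lemma 5** *Write $b=b_0$. Fix an agent, omit its index, and let $J$ be an interval of pairs in which it is in Opening mode.*

1. *For every $a$, $\sum_{s\in J}r^s(a)\le5\sqrt{b|J|}$.*
2. *Suppose that $u^s=u$ throughout $J$, and put $g_s=\max_au(a)-\langle p^s,u\rangle$. Then $\sum_{s\in J}g_s\le12b$ and $\sum_{s\in J}\|p^{s+1}-p^s\|_1\le25b$.*
3. *For every $a$ and $s\in J$, $p^{s+1}(a)\ge p^s(a)/4$.*

**Proof:** Let $T=T_{b}$, so that $mb\le T$. Write $z^s(a)$ and $Z^s$ for the numerator and denominator of (3). Since
$$\sum_{a,\eta}\eta\,w^s(a,\eta)r^s(a)=Z^s\langle p^s,r^s\rangle=0,$$
the total weight changes only through the additive term in (4). It therefore stays in $[1,2]$, and $Z^s\ge1/T$. Each weight lies in $[T^{-4},2]$. Comparing a weight at the two ends of $J$ gives
$$\sum_{s\in J}\ln(1+\eta\,r^s(a))\le\ln(2T^4)\le3b.\tag{7}$$
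We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

*Part 1.* By (7), $\sum_Jr^s(a)\le3b/\eta+\eta|J|$. If $|J|\ge4b$, choose an available $\eta$ in $[\sqrt{b/|J|},2\sqrt{b/|J|})$. Otherwise the sum is at most $|J|\le2\sqrt{b|J|}$.

*Part 2.* Apply (7) to a maximizer of $u$, with $\eta=1/2$. Since $\ln(1+g_s/2)\ge g_s/4$, we get $\sum_Jg_s\le12b$.

Next, $r^s\le g_s$ and $\langle p^s,r^s\rangle=0$ imply $\sum_ap^s(a)|r^s(a)|\le2g_s$. As $\eta\le1/2$, this gives $\|z^{s+1}-z^s\|_1\le Z^sg_s+mT^{-4}$. Hence
$$\|p^{s+1}-p^s\|_1\le\frac{2\|z^{s+1}-z^s\|_1}{Z^s}\le2g_s+2T^{-2}.$$
Summing over $J$ gives at most $24b+1\le25b$.

*Part 3.* We have $z^{s+1}(a)\ge z^s(a)/2$ and $Z^{s+1}\le\frac32Z^s+mT^{-4}\le2Z^s$. □

**The guard in self-play.** For the rest of this subsection, all agents use Reconcile with a protocol that is correct on the instance. An *opening pair* is a pair in which $n=2$ and both agents are in Opening mode.

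**Lemma 6** *There are events $E_b$, for $b\ge b_0$, with $\Pr(E_b)\ge1-3T_b^{-4}$ and the following properties.*

1. *For $b>b_0$, on $E_{b-1}\cap E_b$, the intended profile throughout epoch $b$ is the output of $\Pi_b$.*
2. *If $n=2$, then on $E_{b_0}$ no guard fires in the first epoch. Moreover, for every interval $J$ of opening pairs, every $i$ and every $a$,*
$$\frac12\sum_{s\in J}\sum_{t\in s}[V_i(a,\pi^t_{-i})-V_i(\pi^t)]\le12\sqrt{b_0|J|}.\tag{8}$$

**Proof:**

**Step 1: the events.** The event $E_b$ consists of up to three conditions. The first is the conclusion of Lemma 1.

For the second, let $\bar d_i^t(a)=V_i(a,\pi_{-i}^t)-V_i(\beta_i^t,\pi^t_{-i})$, which is the conditional mean of $d_i^t(a)$. Sum $d_i^t(a)-\bar d_i^t(a)$ over the Plan rounds of $i$ among the first $\tau$ rounds of the epoch. We require this sum to be at most $3\sqrt{b\tau}$ for all $i,a,\tau$. The failure probability is at most $nmT_be^{-4.5b}\le T_b^{-4}$.

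The third condition applies only when $n=2$ and $b=b_0$. For an opening pair $s$, define
$$M_s=\frac12\sum_{t\in s}[V_i(a,\pi^t_{-i})-V_i(\pi^t)]-r_i^s(a),\qquad M'_s=\frac12\sum_{t\in s}d_i^t(a)-r_i^s(a),$$
and set both to zero for other pairs.

If $i$ is the listener, both variables vanish, because the speaker's policies are pure. Suppose that $i$ is the speaker, and let $q$ be the listener's policy. The listener's two actions have law $q$ and are independent of the speaker's draws. So the order of those draws does not affect the expected total payoff of the pair. Given the history before the draws, $r_i^s(a)$ and both displayed averages have mean $V_i(a,q)-V_i(p_i^s,q)$.

Thus $M_s$ and $M_s'$ are martingale differences in $[-2,2]$. We require their sums over every interval $J$ of pairs in the epoch to be at most $7\sqrt{b|J|}$, for all $i,a$. The failure probability is at most $4mT_b^2e^{-6b}\le T_b^{-4}$.

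**Step 2: Plan rounds.** Suppose that all agents intend the output of $\Pi_b$. By (1), $\bar d_i^t(a)\le2^{-b}$ outside the broadcast, and $\bar d_i^t(a)\le2^{-b}+2\theta_b$ within it. By (2), these means sum to at most $1+2\sqrt{2\tau}\le\sqrt{b\tau}$ over such rounds among the first $\tau$. On $E_b$, these rounds therefore contribute at most $4\sqrt{b\tau}$ to (5).

**Step 3: conclusion.** No agent is in Opening mode during a broadcast, so intended policies are constant within each of its pairs. A speaker therefore has $\bar D=\pm\theta_b\ell_b$, with the sign given by its bit. On $E_{b-1}$ all bits of that epoch's broadcast are read correctly, and epoch $b$ starts with the output of $\Pi_b$. By Step 2 and induction over pairs, no guard fires on $E_{b-1}\cap E_b$. This proves part 1.

For part 2, Lemma 5(1) and the bound on $M_s$ give (8). Likewise, the bound on $M'_s$ shows that opening pairs contribute at most $24\sqrt{b_0\tau/2}\le17\sqrt{b_0\tau}$ to (5). Bits sent by order are always read correctly, so any later Plan rounds add at most $4\sqrt{b_0\tau}$. By induction, again no guard fires. □

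**Progress or equilibrium.** The next lemma is the key step. The opening may last a long time, but nearly all of a long silence is spent near equilibrium.

**Lemma 7** *Let $n=2$, and let $N$ count the rounds of opening pairs with gap greater than $\epsilon$. Then $\mathbb E[N\mathbf 1_{E_{b_0}}]=O(Cb_0^3/\epsilon^3)$.*

**Proof:** Write $b=b_0$. Call an opening pair *loud* if the speaker's two actions differ, and *quiet* otherwise. Each loud pair sends a bit, so at most $Cb$ pairs are loud. A *stretch* is a maximal interval of quiet pairs in which the speaker plays one and the same action. The speaker can change only after a loud pair.

**Step 1: the expected number of stretches is at most $11Cb$.** A stretch begins at the first pair, after a loud pair, or at a *switch*. A switch is a quiet pair that follows a quiet pair with a different action.

Let $p^s$ be the speaker's distribution in an opening pair $s$. The conditional probability that this pair is loud is
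$$h_s=\sum_ap^s(a)(1-p^s(a)).$$
Set $h_s=0$ for other pairs. Then $\mathbb E\sum_sh_s\le Cb$. A switch at $s+1$ follows a quiet pair $s$ with some action $a$, and there are two cases.

*Case 1: $p^s(a)<1/2$.* A quiet pair of this kind has conditional probability $\sum_{a:\,p^s(a)<1/2}p^s(a)^2\le h_s$.

*Case 2: $p^s(a)\ge1/2$.* By Lemma 5(3), $p^{s+1}(a)\ge1/8$. If $s+1$ is an opening pair, its conditional probability of being a switch is at most $1-p^{s+1}(a)\le8h_{s+1}$.

The expected number of switches is thus at most $9Cb$. The expected number of stretches is at most $1+Cb+9Cb\le11Cb$.

**Step 2: on $E_{b_0}$, each stretch has $O(b^2/\epsilon^3)$ pairs with gap greater than $\epsilon$.** Let $i$ be the speaker and $a$ its action. In both rounds of pair $s$ the policy profile is $(a,q^s)$, where $q^s$ is the listener's policy.

The listener faces a constant payoff vector. By Lemma 5(2), its incentive to deviate exceeds $\epsilon$ in at most $12b/\epsilon$ pairs. The same lemma bounds the $\ell_1$ path length of $q^s$ by $25b$. We can therefore split the stretch into at most $1+50b/\epsilon$ intervals, within each of which any two policies $q^s$ differ by at most $\epsilon/2$.

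Suppose that in some pair of such an interval $J$, the speaker could gain more than $\epsilon$ by playing $a'$. By (1), it could gain more than $\epsilon/2$ by playing $a'$ in every pair of $J$. Then (8) gives $\epsilon|J|/2\le12\sqrt{b|J|}$, so $|J|\le576b/\epsilon^2$. Hence the speaker's incentive exceeds $\epsilon$ in at most $(1+50b/\epsilon)\cdot576b/\epsilon^2$ pairs of the stretch.

Multiplying the bounds of the two steps and adding the loud pairs proves the lemma. □

We can now state the guarantee for a general protocol. The algorithm does not depend on $\epsilon$.

**Theorem 8** *Let all agents use Reconcile with a protocol of size $C$ that is correct on the instance. There is an absolute constant $K$ for which the following hold.*

1. *With probability at least $1-C^{-8}$, $\operatorname{gap}(\pi^t)\le KC\log^2(Ct)/\sqrt t$ for all $t$. Almost surely this holds for all large $t$.*
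2. *If the outputs of $\Pi_b$ converge to $\pi^*$, then $\pi^t\to\pi^*$ almost surely.*
3. *If $n=2$, then $\mathbb E N_\epsilon\le KC\log^3C/\epsilon^3$ for every $\epsilon\in(0,1]$.*

**Proof:** We have $\sum_{b\ge b_0}3T_b^{-4}\le C^{-8}$. So all the events $E_b$ hold with probability at least $1-C^{-8}$, and almost surely all but finitely many hold.

On $E_{b-1}\cap E_b$, Lemma 6 shows that play in epoch $b$ equals the output of $\Pi_b$ outside the broadcast. During the broadcast it is within total $\ell_1$ distance $2\theta_b$ of that output. This proves part 2.

It also gives $\operatorname{gap}(\pi^t)\le2^{-b}+2\theta_b\le3\theta_b$. Rounds of an epoch $b>b_0$ satisfy $2^{b-1}<t<2^{b+1}$, so part 1 follows for them. In the first epoch $\sqrt t=O(C\log^2C)$, so the asserted bound is at least $1$ when $K$ is large enough.

For part 3, we count four kinds of rounds.

- *Epochs for which a required event fails.* These contribute $O(\sum_bT_b\cdot T_b^{-4})=O(1)$ rounds in expectation. We now exclude them.
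- *Epochs with $2^{-b}>\epsilon/2$.* These have at most $4/\epsilon$ rounds in total. We exclude them too.
- *Opening pairs.* By Lemma 7 these contribute $O(C\log^3C/\epsilon^3)$ in expectation.
- *Broadcasts.* The first has $W_{b_0}=O(C\log^2C)$ rounds. A later one can contain a round with gap greater than $\epsilon$ only if $\theta_b>\epsilon/4$. By (2), such epochs have $b=O(\log(C/\epsilon))$, and their values of $\theta_b^{-2}$ sum to $O(\epsilon^{-2})$. Their broadcasts total $O(C\log^2(C/\epsilon)/\epsilon^2)=O(C\log^2C/\epsilon^3)$ rounds.

In every remaining round the agents play the output of $\Pi_b$, whose gap is at most $\epsilon/2$. □

Combining Lemma 4 with Theorems 2, 3 and 8 gives our main result.

**Theorem 9** *Reconcile uses polynomially many operations per round, in the size of the agent's payoff table and $\log t$. It converges to best response against eventually stationary opponents, and it has regret $O(\sqrt{T\log(nmT)})$ against all opponents. In self-play in any matrix game with nearly consistent hints, $\pi^t$ converges almost surely to an equilibrium, and almost surely, for all large $t$,*
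$$\operatorname{gap}(\pi^t)=O\!\left(\frac{n^2m^2\log^2(nmt)}{\sqrt t}\right).$$
*For two agents holding portions of any two equilibria, the factor $n^2m^2$ can be replaced by $m$, and*
$$\mathbb EN_\epsilon=O\!\left(\frac{m\log^3m}{\epsilon^3}\right)\qquad\text{for all }\epsilon\in(0,1].$$

Here, as usual for Hedge, the weight updates and sampling are counted as real-number operations. The protocol itself uses rational arithmetic on rounded data.

If we give up polynomial computation, no hints are needed.

**Corollary 10** *There is a protocol of size $O(nm^n)$ that uses no hints and is correct on every game. With this protocol, two agents have regret $O(\sqrt{T\log(mT)})$ against all opponents, and $\mathbb EN_\epsilon=O(m^2\log^3m/\epsilon^3)$ in self-play.*

**Proof:** Each agent announces its payoffs to within $2^{-b-2}$. All agents select the first rational profile, in a fixed enumeration, whose gap in the announced game is at most $2^{-b-1}$. Its true gap is at most $2^{-b}$. Apply Theorems 3 and 8. □

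### 5.4 Limits of convergence in self-play

We use two known lower bounds on randomized two-party communication.

- **Equilibria** [11, Theorem 1]. For some $\epsilon_1>0$, finding an $\epsilon_1$-equilibrium of a $k\times k$ game with payoffs in $[0,1]$ takes $k^{2-o(1)}$ bits when each party holds one payoff matrix.
- **Disjointness** [22]. For sets $X,Y\subseteq\{1,\dots,k\}$ held by the two parties, distinguishing $|X\cap Y|=0$ from $|X\cap Y|=1$ with error at most $1/3$ takes $\Omega(k)$ bits.

The second bound gives a constant $c_1>0$ and, for large $k$, a distribution $\mu$ on pairs with $|X\cap Y|=1$ with the following property. Every protocol using at most $c_1k$ bits finds the common element with probability less than $1/3$ under $\mu$. Otherwise, by the minimax theorem, a public-coin protocol would find it with probability at least $1/3$ on every such pair. Three runs, with each answer checked, would then contradict the bound.

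**Theorem 11** *There are $\epsilon_0,c>0$ with the following property for all large $m$. For every randomized two-agent algorithm under assumptions 1–3, some $m\times m$ game, with each hint a portion of an equilibrium, has $\mathbb EN_{\epsilon_0}\ge cm/\log m$ in self-play. Without hints, the bound is $m^{2-o(1)}$.*

**Proof:** Put $\epsilon_0=\min\{1/32,\epsilon_1/36\}$ and $k=\lfloor(m-1)/2\rfloor$.

**Step 1: the games.** Take any $k\times k$ game $(P,Q)$ and sets with $X\cap Y=\{j^*\}$. Each agent has $k$ *core* actions, one *hub*, and $m-k-1\ge k$ *indices*. Table 1 gives the payoffs.

**Table 1.** Payoffs of the row and column agents.

| | core $a'$ | hub | index $j'$ |
|---|---|---|---|
| core $a$ | $\frac{1+P(a,a')}2,\ \frac{1+Q(a,a')}2$ | $\frac12,\ 0$ | $\frac12,\ 0$ |
| hub | $0,\ \frac12$ | $0,\ 0$ | $\mathbf 1_X(j'),\ \mathbf 1_Y(j')$ |
| index $j$ | $0,\ \frac12$ | $\mathbf 1_X(j),\ \mathbf 1_Y(j)$ | $0,\ 0$ |

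Both (hub, $j^*$) and ($j^*$, hub) pay $1$ to each agent, so both are equilibria. Give each agent the hub as its hint. The row agent's input then depends only on $(P,X)$, and the column agent's only on $(Q,Y)$.

**Step 2: their approximate equilibria.** Let $(x,y)$ be an $\epsilon_0$-equilibrium with $x(j^*)\le1/8$ and $y(j^*)\le1/8$. Call an action *poor* if its expected payoff is at most $1/4$. Core actions earn at least $1/2$, so each agent puts mass at most $4\epsilon_0\le1/8$ on poor actions.

Column indices outside $Y$ are poor. Hence the row hub earns $y(X)\le y(j^*)+1/8\le1/4$, and it is poor. By symmetry the column hub is poor. Each hub thus has mass at most $1/8$, which makes every index poor.

So each agent has mass at most $4\epsilon_0$ outside the core. By (1), conditioning both policies on the core gives gap at most $17\epsilon_0$. The conditioned policies are therefore a $34\epsilon_0$-equilibrium of $(P,Q)$.

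**Step 3: simulation.** Suppose that $\mathbb EN_{\epsilon_0}\le N=cm/\log m$ on all these games. Two parties choose $t$ publicly and uniformly from $\{1,\dots,\lceil10N\rceil\}$. They simulate the agents up to round $t$ by exchanging actions, which takes $O(N\log m)$ bits. The policies at round $t$ form an $\epsilon_0$-equilibrium with probability at least $9/10$.

With $O(\log m)$ further bits, they can test every index of mass above $1/8$ for membership in $X\cap Y$. For small $c$ the total is below $c_1k$. Hence, for each fixed $(P,Q)$ and for $(X,Y)\sim\mu$, the index $j^*$ has mass above $1/8$ in either policy with probability less than $1/3$.

Now let the parties hold only $P$ and $Q$, and let them draw $(X,Y)\sim\mu$ publicly. By Step 2, the simulation yields a $34\epsilon_0$-equilibrium of $(P,Q)$ with probability at least $9/10-1/3>1/2$. They exchange these policies, each rounded to within $\epsilon_0$ in $\ell_1$, and check whether the result is an $\epsilon_1$-equilibrium. A constant number of repetitions finds one with any desired constant probability, using $O(k\log k)$ bits. This contradicts [11].

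Without hints, apply the same simulation and check directly to an $m\times m$ game. It uses $O((N+m)\log m)$ bits, where $N$ bounds $\mathbb EN_{\epsilon_0}$. Hence $N\ge m^{2-o(1)}$. □

Our last result shows that Definition 4 cannot be relaxed to allow two exceptions. We use the fact that finding a $1/k$-equilibrium of a $k\times k$ game with payoffs in $[0,1]$ is PPAD-hard [10].

**Theorem 12** *Fix $n\ge3$. Finding an $\epsilon$-equilibrium, with $1/\epsilon$ polynomial in $m$, is PPAD-hard even when all payoffs and hints are public, every hint is a portion of an equilibrium, and $n-2$ hints belong to a common equilibrium. Hence, unless PPAD has randomized polynomial-time algorithms, no polynomial-time learner visits an $\epsilon$-equilibrium within $\operatorname{poly}(m,1/\epsilon)$ rounds, with probability at least $1/2$, on all such instances.*

**Proof:** Let $(P,Q)$ be a $k\times k$ game, and first take $n=3$. An action is a pair $(s,a)$ with a *color* $s\in\{1,2,3\}$ and $a\in\{1,\dots,k\}$. Agents and colors are numbered modulo $3$.

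Each agent earns $1$ for each other agent with its color. In addition, if agents $s$ and $s+1$ choose $(s,a)$ and $(s,a')$, they earn $P(a,a')/6$ and $Q(a,a')/6$ respectively. Dividing by $3$ puts the payoffs in $[0,1]$. We calculate before this division.

For each color $s$, consider the profile in which everyone uses color $s$, agents $s$ and $s+1$ play an equilibrium of $(P,Q)$ in their second coordinates, and agent $s+2$ plays $(s,1)$. It is an equilibrium, since changing color earns $0$. Thus the hint $\rho_i=(i+1,1)$ is a portion of an equilibrium for every $i$.

Take any $\epsilon$-equilibrium with $\epsilon\le1/36$. Let $x_i(s)$ be the probability that agent $i$ uses color $s$, and choose $s$ to maximize $H(s)=\sum_ix_i(s)$. By using color $s$, agent $i$ earns at least $H(s)-x_i(s)$. Its current payoff is at most
$$\sum_{s'}x_i(s')\big(H(s')-x_i(s')\big)+\tfrac16\le H(s)-\tfrac13+\tfrac16.$$
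Therefore $x_i(s)\ge1/6-3\epsilon\ge1/12$ for every $i$.

Condition the policies of agents $s$ and $s+1$ on color $s$. A deviation that gains $g$ against these policies in $(P,Q)$ gains at least $g/(6\cdot144)$ in the three-agent game. Hence $g\le2592\epsilon$. Taking $\epsilon=1/(2592k)$ completes the reduction.

For $n>3$, add agents who have two actions, always earn zero and affect nobody. Give them action $1$ as their hint. Their hints, together with any one original hint, belong to a common equilibrium.

Finally, simulating a learner as in the statement and testing each of its profiles would solve the problem in randomized polynomial time. □

## 6 Conclusion

Knowing one's own portion of an arbitrary equilibrium is enough for efficient no-regret convergence in every two-agent game. It lowers the worst-case number of rounds outside approximate equilibrium from $m^{2\pm o(1)}$ to $\tilde\Theta(m)$. Requiring $\tilde O(\sqrt T)$ regret changes neither exponent. With more agents, one misfit portion can be repaired in polynomial time, while repairing two is PPAD-hard.

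Reconcile relies on a shared signalling convention and is not meant as a model of natural behavior. Our tight bound concerns the *number* of rounds outside $\epsilon$-equilibrium. For the *last* such round we prove only $\tilde O(m^2/\epsilon^2)$ for two agents, with high probability. It remains open whether this can be made nearly linear in $m$ under the same regret bound. The best dependence on $\epsilon$, and an analogue of Lemma 7 for three or more agents, are also open.

## References

1. Banerjee, B., Peng, J.: Unifying convergence and no-regret in multiagent learning. In: Learning and Adaption in Multi-Agent Systems (LAMAS 2005). Springer (2006)
2. Banerjee, B., Peng, J.: Performance bounded reinforcement learning in strategic interactions. In: AAAI (2004)
3. Conitzer, V., Sandholm, T.: AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. Machine Learning **67** (2007)
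4. Bowling, M., Veloso, M.: Multiagent learning using a variable learning rate. Artificial Intelligence **136** (2002)
5. Cheng, Y., Sun, J., Feng, B.: Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793 (2026)
6. Foster, D.P., Young, H.P.: Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. Theoretical Economics **1** (2006)
7. Germano, F., Lugosi, G.: Global Nash convergence of Foster and Young's regret testing. Games and Economic Behavior **60** (2007)
8. Hait, S., Li, P., Luo, H., Zhang, M.: Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363 (2026)
9. Liu, M., Farina, G., Ozdaglar, A.: Constant individual regret in general games. arXiv:2608.31166 (2026)
10. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. Journal of the ACM **56** (2009)
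11. Göös, M., Rubinstein, A.: Near-optimal communication lower bounds for approximate Nash equilibria. In: FOCS (2018). arXiv:1805.06387
12. Conitzer, V., Sandholm, T.: Communication complexity as a lower bound for learning in games. In: ICML (2004)
13. Hart, S., Mansour, Y.: How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. Games and Economic Behavior **69** (2010)
14. Daskalakis, C., Deckelbaum, A., Kim, A.: Near-optimal no-regret algorithms for zero-sum games. In: SODA (2011)
15. von Neumann, J.: Various techniques used in connection with random digits. National Bureau of Standards Applied Mathematics Series **12** (1951)
16. Gaillard, P., Stoltz, G., van Erven, T.: A second-order bound with excess losses. In: COLT (2014)
17. Koolen, W.M., van Erven, T.: Second-order quantile methods for experts and combinatorial games. In: COLT (2015)
18. Herbster, M., Warmuth, M.K.: Tracking the best expert. Machine Learning **32** (1998)
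19. Anagnostides, I., Farina, G., Panageas, I., Sandholm, T.: Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. In: NeurIPS (2022)
20. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
21. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics **20** (1980)
22. Razborov, A.A.: On the distributional complexity of disjointness. Theoretical Computer Science **106** (1992)
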